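\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Qhat}{\widehat Q_N}
\newcommand{\Vhat}{V^\star_{N,\epsilon}}
\newcommand{\hbest}{h_{\mathrm{best}}}
\newcommand{\UB}{\mathrm{UB}}

\begin{document}

\begin{center}
{\LARGE\bfseries One Tangent Is Enough: An Elementary Proof of Finite-Sample Accuracy in Robust Product Line Design\par}
\vspace{1em}
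Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\par\smallskip

\textbf{Problem definition.}
A firm selects a product line to maximize its worst-case revenue over an $\ell_1$-Wasserstein ball of positive radius. It knows the center of the ball only through independent samples of customer utilities. \citet{liu2026} bound the resulting loss by combining Wasserstein strong duality, the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality with Massart's constant, and McDiarmid's inequality. We give a short proof of their theorem that assumes none of these results.

\textbf{Methodology/results.}
We obtain the sharp DKW estimate from Reeve's martingale. His saddle-point analysis is replaced by an explicit parameter, read from one tangent to the convex function $\theta/(e^\theta-1)$. Averaging over level sets then gives a single inequality that yields both the confidence bound and the expected loss, so McDiarmid's inequality is not needed. The dual formula is proved directly. Separately, we shorten the proof of the same authors' algorithmic guarantee for cardinality-constrained lines and positive radii below the critical radius.

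\textbf{Managerial implications.}
The confidence bound keeps its constants and still holds for all positive radii at once. The bound on expected loss becomes slightly smaller, and so does the sample size that it prescribes.

\smallskip
{\small\noindent\textbf{Keywords:} Product Line Design, Distributionally Robust Optimization, DKW Inequality.\par}

\section{Introduction}\label{sec:intro}

In product line design (PLD), a firm decides which candidate products to offer to customers whose preferences differ. \citet{liu2026} protect this decision against errors in the utility distribution through distributionally robust optimization (DRO). Their Theorem~1, which we take as their main theorem, measures the cost of solving the robust problem on $N$ independently sampled customers. The loss is of order at most $N^{-1/2}$, with explicit constants that do not depend on the radius.

The difficulty is that the dual objective must be estimated uniformly over a multiplier that ranges over a half-line. A union bound over a grid loses a logarithmic term in $N$. Avoiding this loss at the stated constants is the role of the sharp DKW inequality, which the original proof cites. In this paper, we prove that estimate in a few lines and shorten the passage from it to the theorem.

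\subsection{Main Contributions}

\begin{itemize}
\item \textbf{An explicit martingale parameter.} The martingale of \citet{reeve2024} has a free parameter, and most of his proof is spent finding its best value. The best value is not needed. We choose the parameter so that the least favorable exponent is the one used in Hoeffding's inequality. Convexity and Hoeffding's lemma then give the sharp constant (Lemma~\ref{lem:tangent}).

\item \textbf{One inequality for both statistical guarantees.} We bound the expected excess of the sampling error over an arbitrary level. One level gives the confidence bound of \citet{liu2026}. Another gives their expected-loss bound with a smaller constant (Theorem~\ref{thm:main}). The only probabilistic inequalities we use without proof are Markov's and Doob's, the latter for a finite martingale.

\item \textbf{A shorter analysis of the algorithm.} We also reprove the other theorem of \citet{liu2026}, on Adaptive Parametric Search (APS), under its original assumptions: a cardinality constraint and a positive radius below the critical one (Theorem~\ref{thm:aps}). This part is independent of Theorem~\ref{thm:main}.
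\end{itemize}

\subsection{Related Literature}

The first relevant stream concerns empirical distribution functions. \citet{dkw1956} proved a uniform sub-Gaussian bound, and \citet{massart1990} obtained its sharp constant by a long and delicate analysis. \citet{reeve2024} found a much shorter proof of a stronger, local result. The martingale in our Lemma~\ref{lem:chain} and the use of Doob's inequality are his. Our convexity step also rests on the same scalar inequality as a concavity step in his proof. He then applies an implicit function theorem twice, constructs a saddle point, identifies its value through a relative entropy, and bounds that entropy from below. Lemma~\ref{lem:tangent} replaces these steps, using only the calculation behind the lemma of \citet{hoeffding1963}. \citet{leboudec2026} presents another elementary proof of the classical inequality. The full text of that paper was not available to us, so we make no step-by-step comparison with it and claim no priority over it.

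A second stream extends such bounds beyond indicators. \citet{nguyen2024} extend the one-sided DKW inequality to bounded monotone losses, at the price of a prefactor $e$. Their theorem and a union bound already imply the bound on the sampling error in Theorem~\ref{thm:main}(i), in a sharper form. Citing it would assume the hard step, so we do not use it. Transferring tail bounds through the convex functions $y\mapsto[y-c]_+$ is also a known device \citep{panchenko2003,bentkus2004}.

\citet{liu2026} is the direct source of our model, both theorems, and the reduction to level sets. Our proof of their main theorem departs from theirs in three ways. First, it proves the DKW estimate that it needs. Second, they pass from that estimate to a mean, return to a tail bound through \citet{mcdiarmid1989}, and integrate again to bound the expected loss. We integrate once. Third, they obtain the dual formula from general strong duality \citep{esfahani2018,blanchet2019}. We combine their transport map with a supporting line in the radius, following the idea of \citet{zhang2022}.

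Finally, the interval bounds in APS belong to Lipschitz optimization \citep{shubert1972}, where counting evaluations by a packing argument, as we do, is standard \citep{bachoc2021}.

\subsection{Organization}

Section~\ref{sec:model} defines the robust model and states its dual. Section~\ref{sec:stat} develops the main theorem, Section~\ref{sec:alg} treats the algorithm, and Section~\ref{sec:con} concludes. Every statement is proved in the appendix.

\section{The Distributionally Robust Model}\label{sec:model}

Product $i\in\mathcal A=\{1,\ldots,A\}$ earns revenue $r_i>0$, and the outside option earns $r_0=0$. Let $\bar r=\max_i r_i$, and let $\cL$ be a nonempty family of feasible lines $\cS\subseteq\mathcal A$. We write $\bar\cS=\cS\cup\{0\}$ and $[y]_+=\max\{y,0\}$. Given a line $\cS$ and a utility vector $\bu\in\mathbb R^{A+1}$, the \emph{gap} of alternative $i\in\bar\cS$ is
\[
g_i(\bu)=\max_{j\in\bar\cS}u_j-u_i .
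\]
The customer chooses an alternative with zero gap, and ties go to the lowest revenue. Let $\rho_\cS(\bu)$ be the revenue collected. For a Borel distribution $Q$ on $\mathbb R^{A+1}$, the robust revenue at radius $\epsilon$ is
\[
R_\epsilon(\cS;Q)=\inf\bigl\{\E_P[\rho_\cS]:d_W(P,Q)\le\epsilon\bigr\}.
\]
Here $P$ ranges over distributions on $\mathbb R^{A+1}$, and $d_W(P,Q)$ is the infimum of $\E\|\bU-\bU'\|_1$ over couplings of $\bU\sim Q$ and $\bU'\sim P$. For $\lambda\ge0$, define
\begin{equation}\label{eq:phi}
\phi_{\cS,\lambda}(\bu)=\min_{i\in\bar\cS}\{r_i+\lambda g_i(\bu)\},
\qquad
\mu_\cS(\lambda)=\E_Q[\phi_{\cS,\lambda}].
\end{equation}
All gaps are nonnegative and one of them is zero. Hence $\phi_{\cS,\lambda}$ takes values in $[0,\bar r]$ and is continuous and nondecreasing in $\lambda$. By dominated convergence, $\mu_\cS$ is continuous as well.

\begin{proposition}[Dual reformulation]\label{prop:dual}
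For every $Q$, every line $\cS$, and every $\epsilon>0$,
\[
R_\epsilon(\cS;Q)=\max_{\lambda\ge0}\{\mu_\cS(\lambda)-\lambda\epsilon\}.
\]
\end{proposition}

This is the form of Proposition~1 of \citet{liu2026} that their theorem uses. In this form it needs no moment assumption on $Q$.

\section{Statistical Guarantees of the Empirical Model}\label{sec:stat}

Let $\hat\bu_1,\ldots,\hat\bu_N$ be independent draws from $Q$, with empirical distribution $\Qhat$. Define
\[
\hat\mu_\cS(\lambda)=\frac1N\sum_{n=1}^N\phi_{\cS,\lambda}(\hat\bu_n),
\qquad
\hat R_\epsilon(\cS)=\sup_{\lambda\ge0}\{\hat\mu_\cS(\lambda)-\lambda\epsilon\}.
\]
Let $V^\star_\epsilon(Q)$ and $\Vhat$ be the maxima of $R_\epsilon(\cdot;Q)$ and $\hat R_\epsilon$ over $\cL$, and let $\widehat\cS_N$ be any measurably chosen maximizer of $\hat R_\epsilon$. The loss and the sampling error are
\[
L_N=V^\star_\epsilon(Q)-R_\epsilon(\widehat\cS_N;Q),
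\qquad
Z_N=\max_{\cS\in\cL}\,\sup_{\lambda\ge0}\,|\hat\mu_\cS(\lambda)-\mu_\cS(\lambda)|.
\]

\subsection{Uniform Deviations over Nested Sets}

The level sets of $\phi_{\cS,\lambda}$ are nested in $\lambda$, so we begin with a chain of sets. To a set that has probability $q$ and contains $C$ sample points, Reeve's martingale assigns the value $(1+\eta/q)^C$. We need one parameter $\eta$ that makes this value large whenever $C/N>q+x$, whatever $q$ is.

\begin{lemma}[Explicit martingale parameter]\label{lem:tangent}
Let $\beta(\theta)=\theta/(e^\theta-1)$ for $\theta>0$. For every $x>0$, the number $\eta=-x/\beta'(4x)$ is positive and satisfies
\[
(q+x)\log(1+\eta/q)\ \ge\ \log(1+\eta)+2x^2
\qquad\text{for all }q>0.
\]
\end{lemma}

In the variable $\theta=\log(1+\eta/q)$, the left-hand side is the convex function $\eta\beta(\theta)+x\theta$. Our choice of $\eta$ makes its tangent horizontal at $\theta=4x$. Only that point has to be checked, and there the inequality is Hoeffding's lemma. Doob's inequality now gives the DKW--Massart bound for a finite chain.

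\begin{lemma}[Deviation along a chain]\label{lem:chain}
For Borel sets $E_1\supseteq\cdots\supseteq E_m$ and every $x>0$,
\[
\PP\Bigl\{\max_{1\le j\le m}|\Qhat(E_j)-Q(E_j)|>x\Bigr\}\le2e^{-2Nx^2}.
\]
\end{lemma}

\subsection{Finite-Sample Accuracy}

The function $\phi_{\cS,\lambda}/\bar r$ is an average of indicators of its level sets. Averaging need not preserve a tail bound, but it does preserve a bound on the expected excess over a level. We therefore work with that quantity.

\begin{theorem}[Finite-sample accuracy]\label{thm:main}
Let the $N$ utility vectors be independent with common distribution $Q$. For every $c\ge0$,
\begin{equation}\label{eq:excess}
\E\Bigl[\frac{\sqrt{2N}}{\bar r}\,Z_N-c\Bigr]_+\le\sqrt\pi\,|\cL|\,e^{-c^2}.
\end{equation}
This has the following consequences.
\begin{itemize}
\item[(i)] For $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
Z_N\le b_N(\alpha):=\bar r\min\Bigl\{1,\ \frac{\sqrt\pi+\sqrt{\log(|\cL|/\alpha)}}{\sqrt{2N}}\Bigr\}.
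\]
On this event, simultaneously for all $\epsilon>0$,
\[
|\Vhat-V^\star_\epsilon(Q)|\le b_N(\alpha),
\qquad
0\le L_N\le2b_N(\alpha).
\]
\item[(ii)] For every $\epsilon>0$,
\[
\E[L_N]\le\frac{2\bar r}{\sqrt{2N}}\Bigl(\sqrt\pi+\sqrt{\log|\cL|}\Bigr).
\]
\end{itemize}
In each bound, $|\cL|$ may be replaced by its upper bound $2^A$.
\end{theorem}

Part (i) is exactly the confidence statement in Theorem~1 of \citet{liu2026}. Part (ii) implies their expected-loss bound, which has $\frac12+\sqrt{1+\log|\cL|}$ in place of $\sqrt{\log|\cL|}$.

\section{Computational Guarantee}\label{sec:alg}

We now fix the sample and recall the algorithm of \citet{liu2026}. Let $\cL=\{\cS\subseteq\mathcal A:|\cS|\le p\}$ with $1\le p\le A$, let $\delta\in(0,1)$, and assume
\[
0<\epsilon<\epsilon^\dagger:=\max_{\cS\in\cL}\frac1N\sum_n\Bigl(\max_{j\in\bar\cS}\hat u_{nj}-\hat u_{n0}\Bigr).
\]
Write $h_\cS(\lambda)=\hat\mu_\cS(\lambda)-\lambda\epsilon$ and $h=\max_{\cS\in\cL}h_\cS$. With $\Delta_n=\max_{0\le j\le A}\hat u_{nj}-\hat u_{n0}$, set
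\[
L^-=\epsilon,\qquad
L^+=\frac1N\sum_n\Delta_n-\epsilon\ \ge\ \epsilon^\dagger-\epsilon>0,\qquad
K=\frac{L^+L^-}{L^++L^-}.
\]
A maximum over an empty set is taken to be zero. Let $D_n(\lambda)$ be the largest positive difference $\hat u_{ni}-\hat u_{nj}$ over alternatives $i,j$ with $r_i-r_j>\lambda(\hat u_{ni}-\hat u_{nj})$. This is a right-continuous step function that eventually vanishes, so there is a least $\lambda^u\ge0$ with $N^{-1}\sum_nD_n(\lambda^u)\le\epsilon$.

\subsection{Set-Branching with Modular Bounds (SBMB)}

SBMB maximizes $\hat\mu_\cS(\lambda)$ at a fixed $\lambda$. A node $(\cI,\cF)$ lists the included and the undecided products. For $j\in\cF$, let
\[
w_{nj}=\lambda\Bigl[\hat u_{nj}-\max_{i\in\bar\cI}\hat u_{ni}\Bigr]_+,
\qquad
d_{nj}=\Bigl[\min_{i\in\bar\cI}(r_i-\lambda\hat u_{ni})-(r_j-\lambda\hat u_{nj})\Bigr]_+,
\]
and let $w_j,d_j$ be their averages over $n$. Write $W_t$ for the sum of the $t$ largest $w_j$ and $d_{(t)}$ for the $t$-th smallest $d_j$, with $W_0=d_{(0)}=0$. The bound of the node is
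\begin{equation}\label{eq:node}
\hat\mu_\cI(\lambda)+\min\Bigl\{\max_{0\le t\le\min\{p-|\cI|,|\cF|\}}(W_t-d_{(t)}),\ \ \frac1N\sum_n\max_{j\in\cF}[w_{nj}-d_{nj}]_+\Bigr\}.
\end{equation}
The search starts from $(\emptyset,\mathcal A)$ with a feasible incumbent. It repeatedly removes an open node of largest bound and makes $\cI$ the incumbent if $\cI$ is better. If $|\cI|<p$ and $\cF\ne\emptyset$, it branches on including or excluding one product of $\cF$. Nodes whose bounds do not exceed the incumbent value are dropped. The choices of initial incumbent and branching product play no role below.

\subsection{Adaptive Parametric Search (APS)}

APS first calls SBMB at $0$ and $\lambda^u$. It scores every returned line $\cS$ by maximizing $h_\cS$ over these endpoints and the points between them at which two terms of \eqref{eq:phi} cross for some customer. The best score so far is $\hbest$, attained by $(\widehat\cS,\widehat\lambda)$. Starting from $[0,\lambda^u]$, APS selects an active interval with the largest value of
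\[
\UB(a,b)=\frac{L^-h(a)+L^+h(b)}{L^++L^-}+K(b-a).
\]
It stops if $\hbest\ge(1-\delta)\UB(a,b)$. Otherwise, it calls SBMB at the midpoint, replaces the interval by its halves, and discards all intervals with $\UB\le\hbest$. It also stops when no interval is active.

\begin{theorem}[Optimality guarantee]\label{thm:aps}
Under the cardinality constraint, with $0<\epsilon<\epsilon^\dagger$ and $\delta\in(0,1)$, APS terminates with a feasible pair $(\widehat\cS,\widehat\lambda)$. If $B$ is its total number of SBMB calls, then
\[
\hat R_\epsilon(\widehat\cS)=\hbest\ge(1-\delta)\Vhat,
\qquad
B<2\max\Bigl\{1,\frac{K\lambda^u}{\delta\Vhat}\Bigr\}+1.
\]
\end{theorem}

This is Theorem~2 of \citet{liu2026}, and our proof follows their outline. It is shorter because one increment estimate gives both the range of the multiplier and the slope bounds, and adding interval lengths replaces their count of tree depths.

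\section{Conclusion}\label{sec:con}

The finite-sample guarantee for robust PLD follows from one tangent line, one finite martingale, and one integration, together with a direct proof of the dual formula. The bound on $Z_N$ uses only that the dual integrand is bounded, continuous, and monotone in the multiplier. Like the original theorem, it treats the sampled utilities as exact and independent. Accounting for the error in utilities estimated from conjoint responses is a natural next step.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{EC.\arabic{equation}}
\renewcommand{\theHequation}{EC.\arabic{equation}}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:dual}}

Write $v(s)=R_s(\cS;Q)$ for $s\ge0$. Suppose that $i$ is chosen at $\bu'$. For every other $j\in\bar\cS$ we have $u_j-u_i\le(u_j-u_j')+(u_i'-u_i)$, so $g_i(\bu)\le\|\bu-\bu'\|_1$. Hence $\phi_{\cS,\lambda}(\bu)\le\rho_\cS(\bu')+\lambda\|\bu-\bu'\|_1$. Integrating over couplings gives $\mu_\cS(\lambda)\le v(\epsilon)+\lambda\epsilon$ for all $\lambda\ge0$.

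For the converse, note that $v$ is bounded and nonincreasing. It is convex because mixing two couplings mixes their costs and revenues linearly. It therefore has a supporting line at $\epsilon>0$: for some $\lambda_0\ge0$,
\[
v(\epsilon)+\lambda_0\epsilon\le v(s)+\lambda_0s\qquad\text{for all }s\ge0.
\]
Fix $\lambda>\lambda_0$ and draw $\bU\sim Q$. Let $i$ be the first index attaining the minimum in \eqref{eq:phi}, and obtain $\bU'$ by raising $U_i$ by $g_i(\bU)$. Then $i$ has zero gap at $\bU'$, so the tie rule gives
\[
\rho_\cS(\bU')+\lambda\|\bU-\bU'\|_1\le\phi_{\cS,\lambda}(\bU)\le\bar r.
\]
Thus $s=\E\|\bU-\bU'\|_1$ is finite, and $v(\epsilon)+\lambda_0\epsilon\le v(s)+\lambda s\le\mu_\cS(\lambda)$. Letting $\lambda\downarrow\lambda_0$ gives $v(\epsilon)\le\mu_\cS(\lambda_0)-\lambda_0\epsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:tangent}}

For $\theta>0$,
\[
\beta'(\theta)=-\frac{(\theta-1)e^\theta+1}{(e^\theta-1)^2}<0,
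\qquad
\beta''(\theta)=e^\theta\,\frac{(\theta-2)e^\theta+\theta+2}{(e^\theta-1)^3}>0,
\]
since the two numerators equal $\sum_{k\ge2}(k-1)\theta^k/k!$ and $\sum_{k\ge3}(k-2)\theta^k/k!$. So $\eta>0$, and the convex function $\eta\beta(\theta)+x\theta$ is minimized at $4x$, where its derivative vanishes. Taking $\theta=\log(1+\eta/q)$ and $q_0=\eta/(e^{4x}-1)$, we get
\begin{equation}\label{eq:tangent}
(q+x)\theta=\eta\beta(\theta)+x\theta\ \ge\ \eta\beta(4x)+4x^2=4xq_0+4x^2.
\end{equation}
On $[0,\infty)$, the function $\psi(s)=\log(1+q_0(e^s-1))$ satisfies $\psi(0)=0$, $\psi'(0)=q_0$, and $\psi''=\psi'(1-\psi')\le1/4$. Hence $\log(1+\eta)=\psi(4x)\le4xq_0+2x^2$. Combining this with \eqref{eq:tangent} proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

The complements of the $E_j$ also form a chain, so it suffices to bound the probability of an upward deviation by $e^{-2Nx^2}$. Sets of probability zero almost surely contain no sample point and can be removed. Let $E_0$ be the whole space, take $\eta$ from Lemma~\ref{lem:tangent}, and put
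\[
q_j=Q(E_j),\qquad C_j=N\Qhat(E_j),\qquad M_j=(1+\eta/q_j)^{C_j}.
\]
Condition on which sample points lie in each of $E_0,\ldots,E_{j-1}$. Each of the $C_{j-1}$ points in $E_{j-1}$ then lies in $E_j$ independently with probability $q_j/q_{j-1}$. The conditional mean of $M_j$ is therefore
\[
\Bigl(1+\frac{q_j}{q_{j-1}}\cdot\frac{\eta}{q_j}\Bigr)^{C_{j-1}}=M_{j-1}.
\]
So $(M_j)$ is a nonnegative martingale with $M_0=(1+\eta)^N$, and Doob's maximal inequality gives $\PP\{\max_jM_j\ge zM_0\}\le1/z$ for $z>0$. If $C_j>N(q_j+x)$, then $M_j\ge e^{2Nx^2}M_0$ by Lemma~\ref{lem:tangent}. Take $z=e^{2Nx^2}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a nonempty finite set $\Lambda\subset[0,\infty)$. For $\cS\in\cL$ and $t\in[0,1]$, let
\[
X_{\cS,t}=\sqrt{2N}\,\max_{\lambda\in\Lambda}\bigl|(\Qhat-Q)\{\phi_{\cS,\lambda}>t\bar r\}\bigr|.
\]
These sets are nested in $\lambda$, so Lemma~\ref{lem:chain} gives $\PP\{X_{\cS,t}>y\}\le2e^{-y^2}$ for $y>0$. For $c\ge0$ it follows that
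\[
\E[X_{\cS,t}-c]_+\le\int_0^\infty2e^{-(c+y)^2}\,dy\le\sqrt\pi\,e^{-c^2}.
\]
Since $\phi_{\cS,\lambda}=\bar r\int_0^1\mathbb I\{\phi_{\cS,\lambda}>t\bar r\}\,dt$,
\[
\frac{\sqrt{2N}}{\bar r}\max_{\cS\in\cL,\,\lambda\in\Lambda}|\hat\mu_\cS(\lambda)-\mu_\cS(\lambda)|
\le\max_{\cS\in\cL}\int_0^1X_{\cS,t}\,dt
\le c+\sum_{\cS\in\cL}\int_0^1[X_{\cS,t}-c]_+\,dt.
\]
The last sum is nonnegative and has mean at most $\sqrt\pi\,|\cL|e^{-c^2}$. As $\Lambda$ increases to the nonnegative rationals, the left-hand side increases to $Y:=\sqrt{2N}Z_N/\bar r$ by continuity in $\lambda$. Monotone convergence proves \eqref{eq:excess}.

With $c=\sqrt{\log(|\cL|/\alpha)}$, Markov's inequality gives $\PP\{Y>c+\sqrt\pi\}\le\alpha$. Together with $Z_N\le\bar r$, this is the bound on $Z_N$ in (i). With $c=\sqrt{\log|\cL|}$, we get $\E[Y]\le c+\E[Y-c]_+\le\sqrt{\log|\cL|}+\sqrt\pi$.

Finally, Proposition~\ref{prop:dual} gives $|\hat R_\epsilon(\cS)-R_\epsilon(\cS;Q)|\le Z_N$ for all $\cS\in\cL$ and $\epsilon>0$. Hence $|\Vhat-V^\star_\epsilon(Q)|\le Z_N$ and
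\[
0\le L_N=\bigl[V^\star_\epsilon(Q)-\Vhat\bigr]+\bigl[\hat R_\epsilon(\widehat\cS_N)-R_\epsilon(\widehat\cS_N;Q)\bigr]\le2Z_N.
\]
This completes (i) and (ii). \qed

\subsection{Proof of Theorem~\ref{thm:aps}}

\emph{Exactness of SBMB.} We have $\phi_{\cS,\lambda}(\bu)=\lambda\max_{j\in\bar\cS}u_j+\min_{i\in\bar\cS}(r_i-\lambda u_i)$. Thus, for nonempty $\cT\subseteq\cF$,
\[
\hat\mu_{\cI\cup\cT}(\lambda)-\hat\mu_\cI(\lambda)=\frac1N\sum_n\Bigl(\max_{j\in\cT}w_{nj}-\max_{j\in\cT}d_{nj}\Bigr).
\]
This is at most $\sum_{j\in\cT}w_j-\max_{j\in\cT}d_j\le W_{|\cT|}-d_{(|\cT|)}$, and also at most $N^{-1}\sum_n\max_{j\in\cT}(w_{nj}-d_{nj})$. The minimum in \eqref{eq:node} is nonnegative, which covers $\cT=\emptyset$. So no dropped node has a feasible completion better than the incumbent, and the finite search returns an optimal line.

\emph{Increments.} Fix $\cS$, $n$, and $\lambda$. Among the minimizers in \eqref{eq:phi} at $\hat\bu_n$, let $k$ have the smallest gap. For $\lambda'>\lambda$,
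\[
0\le\phi_{\cS,\lambda'}(\hat\bu_n)-\phi_{\cS,\lambda}(\hat\bu_n)\le(\lambda'-\lambda)g_k .
\]
We have $g_k\le g_0\le\Delta_n$, because $g_k>g_0$ would make the term of the outside option strictly smaller. If $g_k>0$, an alternative $i$ with zero gap is not a minimizer, so $r_i-r_k>\lambda g_k$ with $g_k=\hat u_{ni}-\hat u_{nk}$. Thus $g_k\le D_n(\lambda)$ in all cases. Averaging over $n$ gives
\begin{equation}\label{eq:slope}
-\epsilon\le\frac{h_\cS(\lambda')-h_\cS(\lambda)}{\lambda'-\lambda}\le\frac1N\sum_n\min\{\Delta_n,D_n(\lambda)\}-\epsilon .
\end{equation}
Taking $\lambda=\lambda^u$ shows that $h_\cS$ attains its maximum in $[0,\lambda^u]$. As $h_\cS$ is piecewise linear, the score of $\cS$ equals $\hat R_\epsilon(\cS)$. In particular, $\hbest\ge h(\lambda)$ at every evaluated $\lambda$, and $\hbest\ge h(0)=0$.

By \eqref{eq:slope}, on an interval $[a,b]$ we also have $h(\lambda)\le h(a)+L^+(\lambda-a)$ and $h(\lambda)\le h(b)+L^-(b-\lambda)$. Averaging these with weights proportional to $L^-$ and $L^+$ shows that every interval created by APS satisfies
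\begin{equation}\label{eq:interval}
\max_{[a,b]}h\le\UB(a,b)\le\hbest+K(b-a).
\end{equation}

\emph{Certificate and number of calls.} Write $V=\Vhat=\max_{[0,\lambda^u]}h$. For small $\lambda>0$, the outside option attains every sampled minimum in \eqref{eq:phi}, so $h(\lambda)=\lambda(\epsilon^\dagger-\epsilon)$ and $V>0$. A maximizer of $h$ lies in an active or a discarded interval. Hence $V\le\max\{\hbest,\UB(a,b)\}$ for the selected interval, and $V\le\hbest$ if none is active. Either stopping rule therefore gives $\hbest\ge(1-\delta)V$.

If $[a,b]$ is bisected, then $0\le\hbest<(1-\delta)\UB(a,b)$. So $\UB(a,b)\ge V$, and \eqref{eq:interval} gives $K(b-a)>\delta V$. After any number $B>2$ of calls, the evaluated points cut $[0,\lambda^u]$ into $B-1$ pieces, each of which is half of a bisected interval. Adding their lengths gives $(B-1)\delta V/(2K)<\lambda^u$. This proves termination and the bound on $B$, which is immediate when $B=2$. \qed

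\end{document}
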